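# SHARP CONDITIONS FOR THE EXISTENCE OF THE INFINITE W-MAPPING OF CONTINUOUS DEMICONTRACTIVE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the nested averages defining the W-mapping converge. The operators are continuous and $\Bbbk$-demicontractive, act on a closed convex subset $C$ of a Hilbert space and have a common fixed point. The weights $\beta_m$ are positive and bounded away from $1$. When concave moduli of continuity are prescribed for the relaxed operators, a scalar recursion decides whether the limit exists for all families. For a common Hölder modulus of exponent $\theta<1$ the condition is $\sum_m\theta^m\log(1/\beta_m)=\infty$. Whenever it fails, one explicit operator on $[0,1]$ produces divergence on a residual set. When no modulus is prescribed, suitable weights exist for every family if and only if $C$ is boundedly compact. Every other $C$ carries a single operator for which each choice of weights leaves a dense set of points without even a weak limit.

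**Key Words and Phrases:** W-mapping, demicontractive operator, common fixed point, modulus of continuity, nested radical, Baire category.

**2020 Mathematics Subject Classification:** 47H09, 47H10, 47J26, 40A30, 26A27.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $C\subseteq\mathcal H$ is nonempty, closed and convex. Following [8], an operator $T:C\to C$ with $Fix(T)\neq\emptyset$ is called $\Bbbk$-demicontractive, where $\Bbbk\in[0,1)$, when
$$\|Tx-p\|^2\le\|x-p\|^2+\Bbbk\|x-Tx\|^2\qquad(x\in C,\ p\in Fix(T)).$$
The case $\Bbbk=0$ gives the quasi-nonexpansive operators. For a sequence $(T_m)$ of demicontractive operators, a number $\alpha\in[\Bbbk,1)$ and weights $\beta_m$, put $T'_m=\alpha Id+(1-\alpha)T_m$ and
$$
\begin{aligned}
Q_{k,k+1}&=Id,\\
Q_{k,m}&=\beta_mT'_mQ_{k,m+1}+(1-\beta_m)Id\qquad(m=k,k-1,\dots,1),\\
S_k&=Q_{k,1}.
\end{aligned}\tag{1.1}
$$
The pointwise limit $S=\lim_kS_k$, if there is one, is the infinite W-mapping. Its purpose is to replace countably many fixed point problems by one.

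For nonexpansive operators, (1.1) was studied by Takahashi and Shimoji [12]. Shimoji and Takahashi [11] proved that $S$ exists and has exactly the common fixed points when $0<\beta_m\le b<1$. See also [14] for weight-dependent rates. Relaxation turns a strict pseudocontraction into a nonexpansive operator [3], and Wang [13] carried the construction over to that class in this way. A relaxed demicontractive operator, however, is in general only quasi-nonexpansive [2]. Finite compositions of demicontractive operators are treated by Cegielski [4].

In 2023, Arfat, Kumam, Khan and Ngiamsunthorn [1] used (1.1) for demicontractive operators within an extragradient algorithm. (The coefficient $1+\alpha$ printed there is read here as $1-\alpha$.) They take for granted that $T'_m$ is nonexpansive and that $S$ exists. Example 4.1 below shows that both statements can fail. This raises a question that, to our knowledge, has not been considered:

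*For which weights, operators and domains does the W-mapping of demicontractive operators exist?*

We answer it for continuous operators and weights $0<\beta_m\le b<1$.

- Theorem 3.1 gives a necessary and sufficient condition in terms of moduli of continuity. It contains the Hilbert space case of the theorem of [11]. Its Hölder case is a multiplicative relative of Herschfeld's test for nested radicals [7].
- Theorem 3.5 shows that one explicit operator detects the Hölder threshold, and that no sequence of weights serves all continuous operators, even on $[0,1]$.
- Theorem 3.7 allows the weights to be chosen after the operators. This always succeeds exactly when $C$ is boundedly compact. For $C=\mathcal H$, that means exactly when $\dim\mathcal H<\infty$.

## 2. Preliminaries

We call $C$ *boundedly compact* if its bounded closed subsets are compact. A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(1)\ge1$. Concavity gives
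$$\omega(\lambda t)\ge\lambda\omega(t)\quad(0\le\lambda\le1),\qquad\omega(Rt)\le R\omega(t)\quad(R\ge1).\tag{2.1}$$
In particular, $\omega(t)\ge t$ on $[0,1]$. Weights are *admissible* if $0<\beta_m\le b<1$ for some $b$ and all $m$. The length of an interval $J$ is written $|J|$.

**Assumption 2.1.**

(A1) Each $T_m:C\to C$ is continuous and $\Bbbk$-demicontractive.

(A2) $F:=\bigcap_mFix(T_m)\ne\emptyset$.

(A3) $\alpha\in[\Bbbk,1)$, and the weights are admissible.

The first lemma collects what does not depend on nonexpansiveness. Its arguments are standard; compare [9, 11].

**Lemma 2.2.** *Let Assumption 2.1 hold and let $p\in F$.*

1. *Each $T'_m$ is quasi-nonexpansive. For $x\in C$ and $1\le m\le k+1$,*
$$\|Q_{k,m}x-p\|\le\|x-p\|,\qquad\|Q_{k,m}x-x\|\le2\beta_m\|x-p\|.$$
2. *Let $(v_k)\subset C$ be bounded with $v_k-S_kv_k\to0$. For each fixed $m$, the points $z_k=Q_{k,m+1}v_k$ satisfy $z_k-v_k\to0$ and $z_k-T_mz_k\to0$.*
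3. *If $S$ exists on $C$, then it is quasi-nonexpansive and $Fix(S)=F$.*

*Proof.* Expanding the square of a convex combination gives
$$\|T'_mx-p\|^2\le\|x-p\|^2-(1-\alpha)(\alpha-\Bbbk)\|x-T_mx\|^2.$$
Part 1 follows by backward induction on $m$. The same expansion, applied at each level of (1.1), gives
$$\sum_{m=1}^k\beta_1\cdots\beta_m(1-\beta_m)\|T'_mQ_{k,m+1}x-x\|^2\le\|x-p\|^2-\|S_kx-p\|^2 .$$
For $x=v_k$ the right side tends to $0$, so $T'_mQ_{k,m+1}v_k-v_k\to0$ for every $m$. Used at the index $m+1$, this gives $z_k-v_k\to0$. Used at the index $m$, it then gives $z_k-T'_mz_k\to0$, which proves part 2.

If $Sx=x$, part 2 with $v_k=x$ and the continuity of $T_m$ give $x\in F$. The rest of part 3 follows from part 1. □

Our main counterexamples use a weighted form of the Takagi class [6]. For $c=(c_n)_{n\ge1}$ with $c_n\ge0$ and $\sum_nc_n\le1$, define on $[0,\infty)$
$$\Lambda_n(y)=2^{-n}\lfloor2^ny\rfloor\operatorname{dist}(2^ny,\mathbb Z),\qquad V_c(y)=\sum_{n\ge1}c_n\Lambda_n(y).\tag{2.2}$$

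**Lemma 2.3.**

1. *$V_c$ is continuous, $0\le V_c(y)\le y/2$, and $|V_c(y)-V_{c'}(y)|\le\frac y2\|c-c'\|_{\ell_1}$.*
2. *Let $h=\alpha Id+(1-\alpha)V_c$ with $\alpha\in[0,1)$, and let $r>0$. If $J\subset[r,\infty)$ is a compact interval with $|J|\ge2^{1-n}$, then $|h(J)|\ge(1-\alpha)rc_n/2$.*

*Proof.* On a dyadic interval $[a,a+2^{-n}]$, the graph of $\Lambda_n$ is a tent which vanishes at both ends and has height $a/2$. Thus $\Lambda_n$ is continuous and $0\le\Lambda_n(y)\le y/2$, which gives part 1.

For part 2, $J$ contains such a dyadic interval, with $a\ge r$. The functions $\Lambda_i$ with $i<n$ are affine on it. Those with $i>n$ vanish at its ends and at its midpoint. Hence
$$h(a+2^{-n-1})-\tfrac12\big(h(a)+h(a+2^{-n})\big)=(1-\alpha)c_na/2 .$$
The left side is at most $|h(J)|$. □

## 3. Existence criteria and convergence analysis

We begin with families whose regularity is prescribed. Fix the following data.

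- (H1) Numbers $\Bbbk\in[0,1)$ and $\alpha\in[\Bbbk,1)$, and admissible weights $(\beta_m)$.
- (H2) A sequence of moduli $(\omega_m)$.

A family $(T_m)$ is *of class* $(\omega_m)$ if it satisfies (A1), (A2) and
$$\|T'_mx-T'_my\|\le\omega_m(\|x-y\|)\qquad(x,y\in C,\ m\ge1).$$
The scalar counterpart of (1.1) is
$$\rho_{k,k+1}=\beta_{k+1},\qquad\rho_{k,m}=\beta_m\min\{1,\omega_m(\rho_{k,m+1})\}\quad(m=k,\dots,1).$$

**Theorem 3.1.** *Under (H1) and (H2), the following conditions are equivalent.*

- (C1) *$\rho_{k,1}\to0$ as $k\to\infty$.*
- (C2) *No sequence of positive numbers satisfies*
$$t_m\le\beta_m\min\{1,\omega_m(t_{m+1})\}\quad\text{for all }m\ge1.\tag{3.1}$$
- (C3) *For every $\mathcal H$, every $C$ and every family of class $(\omega_m)$, the sequence $(S_kx)$ converges strongly for all $x\in C$.*
- (C4) *The sequence $(S_k1)$ converges for every piecewise affine family of class $(\omega_m)$ on $C=[0,1]$.*

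*When they hold, all the limits $\lim_kQ_{k,m}x$ exist, $Fix(S)=F$, and*
$$\|Sx-S_kx\|\le\max\{1,2\|x-p\|\}\,\rho_{k,1}\qquad(x\in C,\ p\in F).\tag{3.2}$$

**Remark 3.2.** A positive solution of (3.1) for large $m$ extends backwards to all $m$ by imposing equality. So (C2) depends only on the tail of the data. It also persists when the weights decrease.

Suppose that $\omega_m=\omega$ with $\omega(t)/t\to\infty$ as $t\to0$. If $\liminf_m\beta_m>0$, as required in [1, Theorem 3.1], then a small constant solves (3.1). Thus (C3) fails for all such weights.

*Proof of Theorem 3.1.* Clearly (C3) implies (C4). The other implications take three steps.

**Step 1.** (C1) is equivalent to (C2).

Since $\rho_{k+1,k+1}\le\rho_{k,k+1}$, backward induction shows that $\rho_{k,m}$ is nonincreasing in $k$. The limits $t_m^*=\lim_k\rho_{k,m}$ satisfy (3.1) with equality. Hence they are either all zero or all positive. Conversely, any solution of (3.1) has $t_{k+1}\le\beta_{k+1}$, and therefore $t_m\le\rho_{k,m}$ for $m\le k+1$. So a positive solution exists exactly when $t_1^*>0$.

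**Step 2.** (C1) implies (C3) and the final assertions.

This is the estimate of [11] with moduli inserted. Put $R=\max\{1,2\|x-p\|\}$ and let $l\ge k$. We claim that
$$\|Q_{l,m}x-Q_{k,m}x\|\le R\rho_{k,m}\qquad(1\le m\le k+1).\tag{3.3}$$
For $m=k+1$ this follows from Lemma 2.2(1). Suppose it holds for $m+1$. Both $T'_mQ_{l,m+1}x$ and $T'_mQ_{k,m+1}x$ lie within $R/2$ of $p$. So, by (2.1),
$$\|Q_{l,m}x-Q_{k,m}x\|\le\beta_m\min\{R,\omega_m(R\rho_{k,m+1})\}\le R\rho_{k,m}.$$
This proves (3.3). By Step 1, $\rho_{k,m}\to0$ for each $m$, so every sequence $(Q_{k,m}x)_k$ is Cauchy. Letting $l\to\infty$ gives (3.2), and Lemma 2.2(3) gives $Fix(S)=F$.

**Step 3.** (C4) implies (C2).

Let $(t_m)$ be a positive solution of (3.1). We construct a family for which $S_k1$ alternates between two values. Put
$$\varepsilon=\frac{(1-\alpha)(1-b)}6,\qquad s_m=\varepsilon t_m,\qquad h_m=\frac{s_m}{\beta_m},\qquad a_m=\sum_{j\ge m}\beta_m\cdots\beta_j(s_{j+1}+\varepsilon).$$
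By (3.1) and (2.1), we have $s_m\le\varepsilon$ and $h_m\le\min\{\varepsilon,\omega_m(s_{m+1})\}$. Moreover, $a_m\le2\varepsilon b/(1-b)$, so
$$a_m=\beta_m(a_{m+1}+s_{m+1}+\varepsilon),\qquad a_m+3\varepsilon\le\frac{1-\alpha}2.\tag{3.4}$$
Set $y_m^+=1-a_m$ and $y_m^-=y_m^+-s_m$. Then $\frac12\le y_m^-<y_m^+<1$.

Let $T'_m$ be the piecewise affine function on $[0,1]$ with nodes $0$, $y^-_{m+1}$, $y^+_{m+1}$, $1$ and values
$$T'_m0=0,\qquad T'_my^-_{m+1}=y^-_{m+1}-\varepsilon,\qquad T'_my^+_{m+1}=T'_m1=y^-_{m+1}-\varepsilon-h_m .$$
At each nonzero node $y$, (3.4) gives $0<y-T'_my\le(1-\alpha)/2\le(1-\alpha)y$. Hence $\alpha y\le T'_my<y$ on $(0,1]$. The operator $T_m=(T'_m-\alpha Id)/(1-\alpha)$ therefore satisfies $0\le T_my<y$ on $(0,1]$. It is quasi-nonexpansive, with $Fix(T_m)=\{0\}$.

To check the modulus, write $T'_m=A-B$, where
$$A(y)=\Big(1-\frac{\varepsilon}{y^-_{m+1}}\Big)\min\{y,y^-_{m+1}\},\qquad B(y)=h_m\min\Big\{1,\frac{(y-y^-_{m+1})_+}{s_{m+1}}\Big\}.$$
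Both functions are nondecreasing. On an interval of length $t\le1$, the increment of $A$ is at most $t\le\omega_m(t)$. That of $B$ is at most $\omega_m(s_{m+1})\min\{1,t/s_{m+1}\}\le\omega_m(t)$. Thus the family is of class $(\omega_m)$.

Finally, let $f_m(y)=1-\beta_m+\beta_mT'_my$. By (3.4),
$$f_m(y^-_{m+1})=y^+_m,\qquad f_m(y^+_{m+1})=f_m(1)=y^-_m .$$
Since $S_k1=f_1\circ\dots\circ f_k(1)$, it equals $y_1^-$ for odd $k$ and $y_1^+$ for even $k$. These values differ by $s_1>0$, so (C4) fails. □

**Remark 3.3.** The estimate (3.3) has the optimal order. Fix $k$, and take $t_m=\rho_{k,m}$ for $m\le k+1$ and $t_m=0$ afterwards. Define $T'_m$ as in Step 3 for $m\le k$, and put $T'_my=(1-a_{k+2}-2\varepsilon)y$ for $m>k$. Then $f_{k+1}(1)=y^-_{k+1}$, and so $|S_{k+1}1-S_k1|=\varepsilon\rho_{k,1}$.

For the usual regularity classes, the criterion can be evaluated explicitly.

**Corollary 3.4.** *Assume (H1) and let $L\ge1$.*

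1. *For $\omega_m(t)=Lt$, (C3) holds if and only if $\inf_jL^j\beta_1\cdots\beta_j=0$.*
2. *For $\omega_m(t)=Lt^\theta$ with $0<\theta<1$, (C3) holds if and only if*
$$\sum_{m\ge1}\theta^m\log(1/\beta_m)=\infty.\tag{3.5}$$
3. *Let $\omega_m(t)=Lt\log(e/t)$ on $(0,1]$ and $\omega_m(t)=L$ for $t\geq1$. Let $\beta_m=\gamma/(m+a)$ for large $m$, where $\gamma>0$ and $a\ge0$. Then (C3) holds if and only if $\gamma L<e$.*

*Proof.* For $\omega_m(t)=Lt^\theta$ with $0<\theta\le1$, unwinding the recursion gives
$$\rho_{k,1}=\min_{1\le j\le k+1}L^{\sum_{i=0}^{j-2}\theta^i}\prod_{m=1}^j\beta_m^{\theta^{m-1}} .$$
Taking $\theta=1$ proves part 1. For $\theta<1$ the power of $L$ stays in $[1,L^{1/(1-\theta)}]$, which proves part 2.

For part 3, suppose first that $\gamma L\ge e$. Then $t_m=e^{1-m-a}$ solves (3.1) for large $m$, and Remark 3.2 applies.

Now suppose that $\eta=\log(e/(\gamma L))>0$ and that $(t_m)$ is a positive solution of (3.1). Put $u_m=\log(e/t_m)>1$. Using $1+\log z\le z$, we obtain for large $m$
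$$u_{m+1}-u_m\le\log\frac{\gamma Lu_{m+1}}m\le\frac{u_{m+1}}m-\eta .$$
Equivalently,
$$\frac{u_{m+1}}m\le\frac{u_m}{m-1}-\frac{\eta}{m-1}.$$
The harmonic series diverges, so $u_m$ eventually becomes negative, a contradiction. □

The constant $e$ arises much as it does in Carleman's inequality [5].

The family in Step 3 depends on the weights and is tested at one point only. The next theorem uses a single operator and obtains divergence at a generic point. For the Hölder threshold, that operator is independent of the weights.

**Theorem 3.5.** *Let $C=[0,1]$, $\alpha\in[0,1)$ and $T_m=V_c$ for all $m$.*

1. *Fix $\theta\in(0,1)$ and take $c_n=(2^\theta-1)2^{-\theta n}$. Then $V_c$ is $\theta$-Hölder continuous on $C$. For admissible weights satisfying (3.5), the sequence $(S_k)$ converges uniformly. For all other admissible weights, each subsequence of $(S_k)$ converges only on a meagre set.*
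2. *For any admissible weights, $c$ can be chosen so that each subsequence of $(S_k)$ converges only on a meagre set.*

By Lemma 2.3, $V_c$ is quasi-nonexpansive with unique fixed point $0$, so Assumption 2.1 holds with $\Bbbk=0$. The divergence comes from the following lemma.

**Lemma 3.6.** *Let $T_m=V_c$ on $[0,\infty)$, let $\alpha\in[0,1)$, and let the weights be admissible. Suppose that an eventually strictly increasing sequence of positive integers $(n_m)$ satisfies*
$$2^{n_m}\beta_m\,c_{n_{m+1}}\to\infty.\tag{3.6}$$
*Then each subsequence of $(S_k)$ converges only on a meagre subset of $[0,\infty)$.*

*Proof.* It suffices to work on an interval $I=[r,r']$ with $0<r<r'$. For $x\in I$ we have $Q_{k,m}x\ge(1-b)r$. Put $\kappa=(1-\alpha)(1-b)r/2$ and $t_m=2^{1-n_m}$. By (3.6),
$$\kappa\beta_mc_{n_{m+1}}\ge2t_m\tag{3.7}$$
for all large $m$. In particular, infinitely many $c_n$ are positive. We redefine the finitely many initial $n_m$, in decreasing order of $m$, taking each large and with $c_{n_m}>0$. Then (3.7) holds for every $m\ge1$. The sequence $(t_m)$ eventually decreases to $0$, so for all large $k$ we have $t_{k+1}\le t_m$ whenever $m\le k$.

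Take such a $k$ and a compact interval $U\subset I$ with $|U|=t_{k+1}$. We claim that the interval $Q_{k,m}(U)$ has length at least $t_m$. This is clear for $m=k+1$. If it holds for $m+1$, then Lemma 2.3(2) and (3.7) give
$$|Q_{k,m}(U)|\ge\beta_m\big|T'_m(Q_{k,m+1}(U))\big|-|U|\ge2t_m-t_{k+1}\ge t_m .$$
Consequently,
$$|S_k(U)|\ge t_1\quad\text{for all large }k\text{ and all compact intervals }U\subset I\text{ with }|U|=t_{k+1}.\tag{3.8}$$

We finish with the classical category argument [10]. For a subsequence $(k_j)$, the closed sets
$$E_N=\{x\in I:|S_{k_i}x-S_{k_j}x|\le t_1/4\ \text{ for all }i,j\ge N\}$$
cover its points of convergence in $I$. Suppose that some $E_N$ contains a nondegenerate interval. It then contains one, $U_0$, with $|S_{k_N}(U_0)|\le t_1/4$. Hence $|S_{k_j}(U_0)|\le3t_1/4$ for all $j\ge N$. Since $t_{k_j+1}\to0$, this contradicts (3.8). Every $E_N$ is therefore nowhere dense. □

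*Proof of Theorem 3.5.* For part 1, note that $\sum_nc_n=1$. If $y,y'\in[0,1]$ and $t=|y-y'|$, then
$$|V_c(y)-V_c(y')|\le\sum_nc_n\min\{2^nt,1\}.$$
Splitting the sum where $2^n$ passes $1/t$ bounds it by a constant times $t^\theta$. Thus (3.5) implies uniform convergence, by Corollary 3.4(2) and (3.2).

If (3.5) fails, put $B_m=m+\log_2(1/\beta_m)$. Then $\sum_m\theta^mB_m<\infty$, and we may define
$$\nu_m=\theta^{-m}\Big(1+\sum_{j\ge m}\theta^jB_j\Big),\qquad n_m=\lceil\nu_m\rceil .$$
Since $\theta^m\nu_m\to1$, the sequence $(n_m)$ is eventually strictly increasing. Also $\nu_m-\theta\nu_{m+1}=B_m$, so
$$2^{n_m}\beta_mc_{n_{m+1}}\ge(2^\theta-1)2^{m-\theta}\to\infty .$$
Lemma 3.6 applies.

For part 2, choose strictly increasing $n_m$ with $2^{n_m}\beta_m\ge4^m$. Put $c_{n_m}=2^{-m}$ and let all other $c_n$ be $0$. Then (3.6) holds. □

We now reverse the order of the choices: the operators come first and the weights may depend on them. The answer is then decided by the domain alone.

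**Theorem 3.7.** *Let $\Bbbk\in[0,1)$ and $\alpha\in[\Bbbk,1)$.*

1. *Let $(T_m)$ satisfy (A1) and (A2), and let $K\subseteq C$ be $\sigma$-compact. There are numbers $\delta_m>0$ with the following property. If the weights are admissible and $\beta_m\le\delta_m$ for infinitely many $m$, then $(S_k)$ converges strongly on a $G_\delta$ subset of $C$ containing $K$. If $C$ is boundedly compact, the $\delta_m$ can be chosen so that the convergence is uniform on every bounded subset of $C$.*
2. *Suppose that $C$ is not boundedly compact, and let $p\in C$. There is a continuous operator $T:C\to C$, independent of $\Bbbk$ and $\alpha$, with*
$$\|Tx-p\|\le\tfrac12\|x-p\|\qquad(x\in C)$$
*and with the following property. If $T_m=T$ for all $m$, then for every admissible sequence of weights, the points $x$ at which $(S_kx)$ has no weak limit are dense in $C$.*

*In particular, every family satisfying (A1) and (A2) has admissible weights for which $S$ exists on $C$ if and only if $C$ is boundedly compact.*

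*Proof.* Step 1 proves part 1, and Steps 2 and 3 prove part 2.

**Step 1.** Choice of the numbers $\delta_m$.

We may write $K=\bigcup_mK_m$ with $K_m$ nonempty, compact and increasing. Fix $p\in F$. For $\gamma\in[0,1]^m$ and $x,y\in C$, let
$$G_m(\gamma,x,y)=g_1\circ\dots\circ g_m(y),\qquad g_j(w)=(1-\gamma_j)x+\gamma_jT'_jw .$$
The function $\|G_m(\gamma,x,y)-G_m(\gamma,x,x)\|$ is continuous. It vanishes on the compact set where $x=y\in K_m$. Hence there is $\eta_m>0$ such that it is less than $1/m$ whenever
$$x\in U_m:=\{x\in C:\operatorname{dist}(x,K_m)<\eta_m\}\quad\text{and}\quad\|y-x\|<\eta_m .$$
Put $\delta_1=1$ and
$$\delta_{m+1}=\frac{\eta_m}{2\big(1+\sup_{x\in U_m}\|x-p\|\big)}.$$

For $k\ge m$ we have $S_kx=G_m((\beta_1,\dots,\beta_m),x,Q_{k,m+1}x)$. If $\beta_{m+1}\le\delta_{m+1}$, Lemma 2.2(1) therefore gives
$$\|S_kx-S_mx\|<1/m\qquad(k\ge m,\ x\in U_m).$$
Let $M$ be the infinite set of such indices $m$. Then $(S_kx)$ is Cauchy on the $G_\delta$ set
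$$\bigcap_n\ \bigcup_{m\in M,\ m\ge n}U_m\supseteq K,$$
and it is uniformly Cauchy on each $K_n$. When $C$ is boundedly compact, take $K_m=\{x\in C:\|x-p\|\le m\}$.

**Step 2.** Construction of $T$.

Translate so that $p=0$. For some $R>0$, the set $C_R=\{x\in C:\|x\|\le R\}$ is not totally bounded. So there is $\delta>0$ such that $C_R$ does not lie within distance $\delta$ of any finite-dimensional subspace. Choose successively $u_n\in C_R$ with
$$\operatorname{dist}(u_n,\operatorname{span}\{u_j:j<n\})\ge\delta .$$
The Gram–Schmidt process gives an orthonormal sequence $(e_n)$ with
$$\langle u_n,e_n\rangle\ge\delta,\qquad\langle u_j,e_n\rangle=0\quad(j<n).$$
For $x\in C\setminus\{0\}$ put $\hat x=x/\|x\|$ and $c_n(x)=\langle\hat x,e_n\rangle^2$. Bessel's inequality gives $\sum_nc_n(x)\le1$. Define
$$T0=0,\qquad Tx=V_{c(x)}(\|x\|)\,\hat x.\tag{3.9}$$
By Lemma 2.3(1), $Tx$ lies on the segment from $0$ to $x/2$. Thus $T$ maps $C$ into $C$, is quasi-nonexpansive, has $Fix(T)=\{0\}$ and is continuous at $0$. It is also continuous elsewhere, by Lemma 2.3(1) and the estimate $\|c(x)-c(x')\|_{\ell_1}\le2\|\hat x-\hat x'\|$.

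**Step 3.** The points of divergence are dense.

Fix admissible weights, $x\in C$ and $s\in(0,1)$. Choose $q\in(0,1)$ with $Rq/(1-q)\le\delta/2$, and put $\lambda_m=(1-q)q^{m-1}$. Since $\langle x,e_n\rangle\to0$, there are strictly increasing integers $n_m$ with
$$2^{n_m}\beta_m\ge q^{-3m},\qquad|\langle x,e_{n_m}\rangle|\le s\delta\lambda_m/4 .$$
The point
$$z=(1-s)x+s\sum_m\lambda_mu_{n_m}$$
belongs to $C$ and satisfies $\|z-x\|\le s(\|x\|+R)$. Moreover,
$$\langle z,e_{n_m}\rangle\ge s\Big(\delta\lambda_m-R\sum_{i>m}\lambda_i\Big)-\frac{s\delta\lambda_m}4\ge\frac{s\delta\lambda_m}4 .$$
Hence $z\ne0$, and $c_{n_m}(z)\ge Aq^{2m}$ with $A>0$ independent of $m$. It follows that
$$2^{n_m}\beta_mc_{n_{m+1}}(z)\ge Aq^{2-m}\to\infty,$$
so $c(z)$ satisfies (3.6).

The sequence $c(\cdot)$ is constant along rays, so $T(y\hat z)=V_{c(z)}(y)\hat z$ for $0\le y\le\|z\|$. On this segment, (1.1) is the one-dimensional construction of Lemma 3.6. That lemma and Baire's theorem give numbers $y\le\|z\|$, arbitrarily close to $\|z\|$, for which $\langle S_k(y\hat z),\hat z\rangle$ diverges. Since $s$ can be arbitrarily small, such points $y\hat z$ come arbitrarily close to $x$. □

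**Remark 3.8.** If $C$ is separable, part 1 with a countable dense $K$ gives convergence on a residual set. So, on a separable $C$ that is not boundedly compact, well-chosen weights make the divergence set of (3.9) meagre, yet all admissible weights leave it dense.

The obstruction is not a lack of demiclosedness. The operator (3.9) satisfies $\|x-Tx\|\ge\frac12\|x-p\|$, so $Id-T$ is demiclosed at the origin.

**Remark 3.9.** Nonexistence of $S$ need not harm an algorithm that evaluates only $S_k$. Step 6 in the proof of [1, Theorem 3.1] uses $S$ to pass from $v_k-S_kv_k\to0$ to a common fixed point. Under Assumption 2.1, with every $Id-T_m$ demiclosed at the origin, Lemma 2.2(2) shows directly that all weak cluster points of a bounded sequence $(v_k)$ with this property lie in $F$.

## 4. Numerical examples and results

**Example 4.1.** Let $C=[0,1]$, $\Bbbk=\alpha=0$, $\beta_m=\beta$, and for all $m$ let
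$$T_my=Ty=\min\Big\{\frac y2,\ \max\Big\{0,\frac54-2y\Big\}\Big\}.$$
This operator is quasi-nonexpansive, has $Fix(T)=\{0\}$ and has Lipschitz constant $2$. Corollary 3.4(1) guarantees the limit for $\beta<\frac12$. Here $S_{k+1}1=1-\beta+\beta T(S_k1)$, which gives the exact values in Table 1.

TABLE 1. Values of $S_k1$ in Example 4.1

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\beta=2/5$ | 0.6 | 0.62 | 0.604 | 0.6168 | 0.60656 | 0.614752 |
| $\beta=1/2$ | 0.5 | 0.625 | 0.5 | 0.625 | 0.5 | 0.625 |

For $\beta=\frac25$ we have $S_k1=\frac{11}{18}-\frac1{90}(-\frac45)^{k-1}$. The error decays at the same rate as $\rho_{k,1}=\frac25(\frac45)^k$. For $\beta=\frac12$ the sequence has period two, so $S1$ does not exist.

**Example 4.2.** Table 2 follows from Corollary 3.4 and Remark 3.2. Its second row contains the weights used in [1, Example 4.1].

TABLE 2. When $S$ exists for every family with the given modulus ($L\ge1$, $0<\theta<1$)

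| Weights | $Lt$ | $Lt\log(e/t)$ | $Lt^\theta$ |
|---|---|---|---|
| $\beta_m=\beta\in(0,1)$ | iff $\beta L<1$ | never | never |
| $\beta_m=1/(100m+1)$ | always | iff $L<100e$ | never |
| $\beta_m=\exp(-\sigma^m)$, $\sigma>1$ | always | always | iff $\sigma\theta\ge1$ |

## 5. Conclusions

For continuous demicontractive operators with a common fixed point and admissible weights, the infinite W-mapping need not exist. With prescribed moduli, its existence for all families is equivalent to (C1). In Hölder classes this is the series condition (3.5), whose sharpness is shown by a single operator. Without prescribed moduli, the weights can always be adapted to the family exactly when the domain is boundedly compact.

We have not treated discontinuous operators or weights with $\sup_m\beta_m=1$. We also do not know whether the divergence in Theorem 3.5(1) holds almost everywhere with respect to Lebesgue measure.
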